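# THE UNIQUENESS PROBLEM FOR CROSS-VALIDATED SMOOTHING PARAMETERS WITHOUT SECOND DERIVATIVES

Claude

*Autonomous unpublished manuscript*

We study least squares cross-validation for the Gaussian-kernel local constant estimator with continuous and categorical regressors, over a polynomial range of smoothing parameters. The design density and weight function are smooth and the errors have all moments. The regression function need only be bounded and Hölder continuous in mean square, so it may jump. Under a distributional form of the condition of Li and Zhou (2005), the product of the selected bandwidths is asymptotically nonrandom along a set of sample sizes of density one. Its powers are the only monomials in the bandwidths with this property in all such models. For every Hölder order below two and every large even dimension, there is a model in which the bandwidth vector has no nonrandom approximation along any subsequence. A vanishing random perturbation of the criterion makes the whole vector asymptotically independent of the sample.

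## 1. MOTIVATION AND RESULTS

Distribution theory for kernel estimators with data-driven smoothing usually starts from the premise that the selected parameters, divided by suitable nonrandom sequences, tend to one (e.g., Li and Li, 2010). For cross-validation (CV), Härdle, Hall, and Marron (1988) verify this premise with one regressor. Racine and Li (2004) and Hall, Li, and Racine (2007) treat mixed data. With several parameters, the argument requires the leading term of the CV function to have a unique minimizer. Li and Zhou (2005) give a condition for this, which is necessary and sufficient when all regressors are continuous. Their proof uses the convexity of a bias term built from the second derivatives of the regression function.

CV itself does not need these derivatives. Härdle and Marron (1985) show that it attains asymptotically minimal loss for Hölder continuous regression functions, and Stone (1984) obtains the analogous result for bounded densities. Minimal loss, however, does not locate the selected parameters. Results that do locate them rely on an explicit expansion of the bias. These include van Es (1992), on one bandwidth for a density with finitely many jumps or kinks, and Schafgans and Zinde-Walsh (2026), on singular designs. In this paper we ask what remains unique when no expansion is available.

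Let $(X_i,Y_i)$, $i=1,\dots,n$, be independent and identically distributed, with

$$Y_i=g(X_i)+u_i,\qquad E(u_i|X_i)=0,\qquad E(u_i^2|X_i=x)=\sigma^2(x).$$

Here $X_i=(X_i^c,X_i^d)$ has density $f$, with $p\ge1$ continuous components and $q\ge0$ components that take finitely many values. The symbol $\int dx$ includes summation over $x^d$. Let $K$ be the standard normal density on $\mathbb R^p$, let $K_h$ be its rescaling by $h=(h_1,\dots,h_p)$, and put

$$\mathcal K(x,y)=K_h(x^c-y^c)\prod_{j:\,x_j^d\ne y_j^d}\lambda_j .$$

We identify $(h,\lambda)$ with $z=(h_1^2,\dots,h_p^2,\lambda_1,\dots,\lambda_q)$ and write

$$|z|=\sum_j z_j,\qquad v=v(h)=(h_1\cdots h_p)^{-1}.$$

For a weight function $w\ge0$, the CV function is

$$CV(z)=\frac1n\sum_{i=1}^n\left\{Y_i-\frac{\sum_{l\ne i}\mathcal K(X_i,X_l)Y_l}{\sum_{l\ne i}\mathcal K(X_i,X_l)}\right\}^2w(X_i).\tag{1.1}$$

Let $\hat z$ minimize (1.1) over

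$$\mathcal H_n=\{z:\ 0<h_j\le n^{-\delta},\ \ 0\le\lambda_j\le n^{-\delta},\ \ nh_1\cdots h_p\ge n^{\delta}\}.$$

Ties are broken without regard to the labels of the regressors, for instance after a random relabeling. We make the following assumptions.

**A1.** The density $f$ is bounded. There is a bounded open set $\mathcal U\subset\mathbb R^p$ on which each $f(\cdot,x^d)$ is positive and $C^\infty$. Each $w(\cdot,x^d)^{1/2}$ is $C^\infty$ with compact support in $\mathcal U$.

**A2.** For every $k$, $\sup_xE(|u_i|^k|X_i=x)<\infty$. Also, $c_0=(2\sqrt\pi)^{-p}\int\sigma^2w\,dx>0$.

**A3.** The function $g$ is bounded, and for some $\alpha\in(0,1]$ and all $y\in\mathbb R^p$,

$$\int_{x^c\in\mathcal U}|g(x^c+y,x^d)-g(x)|^2dx\le C|y|^{2\alpha}.$$

The search exponent satisfies $0<\delta<\alpha/(4\alpha+2p)$.

Assumption A3 allows kinks, jumps across smooth surfaces, and nowhere differentiable functions. To state the last assumption, put $G=gf$ and $\omega=(w/f)^{1/2}$, with $\omega=0$ where $w=0$. Define

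$$B_j=\tfrac12\,\omega\,(\partial_j^2G-g\,\partial_j^2f),\qquad j\le p,$$

$$B_{p+j}(x)=\omega(x)\sum_{y^d}\{g(x^c,y^d)-g(x)\}f(x^c,y^d),\qquad j\le q,$$

where the sum runs over the $y^d$ that differ from $x^d$ in component $j$ alone. Derivatives are taken in the sense of distributions. A distribution that is not in $L^2$ is assigned infinite norm.

**A4.** $\mu=\inf\{\|\sum_jz_jB_j\|^2:\ z\ge0,\ |z|=1\}>0$. The value $\mu=\infty$ is allowed.

For smooth $g$, A4 is the condition of Li and Zhou (2005). We replace their quadratic form by the exact squared bias. Let $f_z(x)=E\,\mathcal K(x,X_i)$ and $g_z(x)=E\{\mathcal K(x,X_i)Y_i\}/f_z(x)$, and set

$$M_n(z)=Q(z)+\frac{c_0}{nh_1\cdots h_p},\qquad Q(z)=\int(g_z-g)^2wf\,dx.\tag{1.2}$$

The function $M_n$ need not be convex and may have many global minimizers. Let $z_n$, with bandwidths $h_{n1},\dots,h_{np}$, be any minimizer over $\mathcal H_n$. Put $c_*=\alpha\delta/10$.

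**THEOREM 1.1.** *Under A1–A4 there is a nonrandom set $\mathcal N$ of integers, with $\#(\mathcal N\cap[1,N])=O(N^{1-c_*})$, such that for every $k$*

$$P\left(\left|\frac{\hat h_1\cdots\hat h_p}{h_{n1}\cdots h_{np}}-1\right|>n^{-c_*}\right)=O(n^{-k}),\qquad n\notin\mathcal N.$$

Thus the effective local sample size $n\hat h_1\cdots\hat h_p$, which governs the variance of the estimator, is asymptotically unique for almost all $n$. The individual bandwidths behave differently. For $1<\gamma<2$, let $C^\gamma$ denote the bounded functions whose gradient is bounded and Hölder continuous of order $\gamma-1$.

**THEOREM 1.2.** *Let $p\ge2$, $q=0$, and $1<\gamma<2$. There are a model satisfying A1–A4 with $\alpha=1$ and $g\in C^\gamma$, a number $\epsilon>0$, and a set of sample sizes of upper density one along which*

$$P(\hat h_1/\hat h_2>n^\epsilon)\to\tfrac12,\qquad P(\hat h_2/\hat h_1>n^\epsilon)\to\tfrac12 .$$

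Call a positive statistic *asymptotically nonrandom* if its ratio to some nonrandom sequence tends to one in probability.

**COROLLARY 1.1.** *The monomial $\hat h_1^{a_1}\cdots\hat h_p^{a_p}$ is asymptotically nonrandom along a set of sample sizes of density one, in every model satisfying A1–A4, if and only if $a_1=\cdots=a_p$.*

One might still expect the whole vector to settle down along some subsequence. The next theorem rules this out in high dimensions, even for functions arbitrarily close to having two derivatives.

**THEOREM 1.3.** *Let $q=0$ and $1<\gamma<2$. There is $c>0$ such that, for every sufficiently large even $p$, some model satisfying A1–A4 with $\alpha=1$ and $g\in C^\gamma$ has, for some $\epsilon>0$,*

$$\limsup_{n\to\infty}\ \sup_{h\in(0,\infty)^p}P\Big(\max_j|\log(\hat h_j/h_j)|<\epsilon\Big)\le2^{-cp}.$$

A small change in the criterion removes this dependence on the sample. Define $s_j(z)=-\log h_j$ for $j\le p$, and $s_{p+j}(z)=-\log(\lambda_j+n^{-1})$ for $j\le q$. Draw $\theta$ uniformly from $[0,(\log n)^{-2}]^{p+q}$, independently of the data, and put

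$$\Pi_\theta(z)=\frac{\sum_j\theta_js_j(z)}{nh_1\cdots h_p}.$$

Let $\hat z^\theta$ and $z_n^\theta$ be measurable minimizers over $\mathcal H_n$ of $CV+\Pi_\theta$ and $M_n+\Pi_\theta$, respectively.

**THEOREM 1.4.** *Under A1–A4, as $n\to\infty$ through all integers,*

$$P\Big(\max_j|s_j(\hat z^\theta)-s_j(z_n^\theta)|>n^{-c_*}\Big)=O(n^{-c_*}),\qquad \frac{M_n(\hat z^\theta)}{M_n(z_n)}\xrightarrow{p}1,$$

*where the probability is over both the data and $\theta$.*

The point $z_n^\theta$ does not depend on the data. Two investigators with independent samples and a common $\theta$ therefore select asymptotically the same bandwidths.

The main step in the proofs is Lemma 2.3. It bounds the error in differences of the CV function by a small multiple of the variance term and the *excess* bias. A bound relative to the total risk would not suffice, because the bias at the optimum can be of larger order than the variance (Remark 2.1).

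Several ideas are borrowed. Lemma 2.1 is a commutator estimate of Friedrichs type, and Lemma 2.2 plays the role of the Bernstein condition of Bartlett and Mendelson (2006). Comparing neighboring sample sizes is an instance of monotone comparative statics (Topkis, 1978). Marron and Wand (1992) observed that features on different scales can give a kernel risk several local minima. The aggregation step in Theorem 1.3 is in the spirit of Starr (1969). Theorem 1.4 combines isolation by random perturbation (Mulmuley, Vazirani, and Vazirani, 1987) with the shared randomness of Impagliazzo, Lei, Pitassi, and Sorrell (2022).

## 2. PROOFS AND DISCUSSIONS

The positive constants $c$ and $C$ may depend on the model and change from line to line. We take $n$ large and restrict $z$ to a sufficiently small fixed neighborhood of zero. The symbol $K_h$ also denotes convolution in $x^c$. Write $\tilde\phi$ for the unitary Fourier transform of $\phi$ in $x^c$, and put

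$$ht=(h_1t_1,\dots,h_pt_p),\qquad\|\phi\|_{k,h}^2=\int(1+|ht|^2)^k|\tilde\phi|^2dt.$$

For an integer $k\ge0$, this norm is equivalent, uniformly in $h$, to the sum of the $L^2$ norms of the *scaled derivatives* $\prod_j(h_j\partial_j)^{k_j}\phi$ of order at most $k$.

Let $\psi(y)=(1-e^{-y^2/2})^2$. This function is increasing on $[0,\infty)$ and is of exact order $\min(1,y^4)$. With $F=\omega G$, define

$$Q_0(h)=\|(1-K_h)F\|^2=\int\psi(|ht|)|\tilde F|^2dt,\qquad D(h)=\|(1-K_h)F\|_{-p-1,h}^2 .$$

The quantity $D(h)$ discounts the bias due to features much finer than the bandwidths. Finally, define $\beta_z$ and $R_z$ by

$$\beta_z=(wf)^{1/2}(g_z-g)=-(1-K_h)F+R_z,$$

so that $Q(z)=\|\beta_z\|^2$.

**LEMMA 2.1.** *Under A1, A3, and A4,*

$$\|R_z\|_{p+2,h}^2\le C\{|z|^2+|z|D(h)^{1/2}\},\tag{2.1}$$

$$\int_{|t|\le1}|\tilde\beta_z|^2dt\ge c|z|^2.\tag{2.2}$$

**Proof.** Let $G^\lambda$ be $G$ smoothed by the discrete kernel alone, and let $\omega_z=\omega f/f_z$. Then

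$$R_z=\{\omega K_hG-K_h(\omega G)\}+\omega K_h(G^\lambda-G)+(\omega_z-\omega)K_hG^\lambda .$$

By A1, $f_z-f$ and its scaled derivatives are $O(|z|)$ near the support of $w$. Distant points contribute only $O(e^{-c/|h|^2})$. The same bound follows for $\omega_z-\omega$. Because $\|G^\lambda-G\|\le C|z|$, the last two terms are $O(|z|)$ in the norm of (2.1).

The first term is $\int K_h(x-y)\{\omega(x)-\omega(y)\}G(y)\,dy$, where $x^d$ is suppressed. Write

$$\omega(x)-\omega(y)=\nabla\omega(x)'(x-y)+\varrho(x,y).$$

The function $\varrho$ and its scaled derivatives in $x$ are bounded by $C|h|^2\{1+\sum_j(x_j-y_j)^2/h_j^2\}$. By Young's inequality, $\varrho$ contributes $O(|h|^2)$.

The linear part gives $\sum_jh_j(\partial_j\omega)\,(x_jK)_h*G$. Up to $O(|h|^2)$ in $L^2$, each of its scaled derivatives is a sum of terms $h_j(\partial_j\omega)J_h*G$, where $J$ is $x_jK$ or a derivative of it. Such a $J$ is a Schwartz function, is even or odd, and has integral zero.

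Since $\omega\ge0$ has bounded second derivatives, $|\nabla\omega|^2\le C\omega$. It therefore suffices to bound $\int\omega(J_h*G)^2$. We have

$$\int\omega(J_h*G)^2-\langle J_h*F,J_h*G\rangle=\iiint G(x)G(x')J_h(y-x)J_h(y-x')\Big\{\omega(y)-\frac{\omega(x)+\omega(x')}2\Big\}\,dy\,dx\,dx'.$$

With $\bar x=(x+x')/2$, the expression in braces is $\nabla\omega(\bar x)'(y-\bar x)+O(|y-x|^2+|y-x'|^2)$. The linear term integrates to zero, by the reflection $y\mapsto2\bar x-y$. The right side is thus $O(|h|^2)$.

Moreover, $|\tilde J(t)|^4\le C\psi(|t|)(1+|t|^2)^{-p-1}$, so $|\langle J_h*F,J_h*G\rangle|\le CD(h)^{1/2}\|G\|$. Hence

$$\|h_j(\partial_j\omega)J_h*G\|^2\le C|h|^2\{D(h)^{1/2}+|h|^2\},$$

which proves (2.1).

For (2.2), write $\beta_z=\omega_z(K_hG^\lambda-gf_z)$. The second factor tends to zero in $L^2$ on the support of $w$, so replacing $\omega_z$ by $\omega$ changes $\tilde\beta_z$ by $o(|z|)$. Move $K_h$ onto the smooth function $\omega e^{-it'x}$, and expand both that convolution and $f_z$. This gives

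$$\tilde\beta_z(t)=\sum_jz_j\tilde B_j(t)+o(|z|),\qquad\text{uniformly for }|t|\le1.$$

The $B_j$ have compact support, so their transforms are analytic. By A4, $\sum_jz_j\tilde B_j$ cannot vanish on the unit ball for any $z\ge0$ with $|z|=1$. Compactness of this simplex gives (2.2). ∎

We record two consequences. First, $|Q-Q_0|\le2D^{1/2}\|R_z\|_{p+1,h}+\|R_z\|^2$. Thus (2.1) implies that, for every $\epsilon>0$,

$$|Q(z)-Q_0(h)|\le\epsilon D(h)+C_\epsilon|z|^2.\tag{2.3}$$

Second, (2.2), Jensen's inequality, and A3 give $c|z|^2\le Q(z)\le C|z|^\alpha$. Define $M_r$ by (1.2) for real $r$, and let $M_r^*$ be its infimum over our fixed neighborhood. Then $M_r^*\le Cr^{-2\alpha/(2\alpha+p)}$. By the restriction on $\delta$, every $z$ with $M_r(z)\le2M_r^*$ lies in the compact set $\mathcal H_n$ whenever $n/2\le r\le2n$. The infimum is therefore attained at some $z_r\in\mathcal H_n$. For integer $r$ we use the minimizer chosen in Section 1.

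Define the excess bias

$$e(z)=\max\{Q(z)-M_{n/2}^*,\,0\},$$

and let $h\wedge h'$ be the componentwise minimum of $h$ and $h'$.

**LEMMA 2.2.** *Let $d(z,z')=\|(K_h-K_{h'})F\|^2+D(h)+D(h')+|z|^2+|z'|^2$. Under A1–A4,*

$$d(z,z')\le C\{e(z)+e(z')+v(h\wedge h')/n\}.$$

**Proof.** Let $\Lambda$ be a random variable with $P(\Lambda>y)=y^{-p-1}$ for $y\ge1$, so that $E\Lambda^p<\infty$. Restricting to $\Lambda\ge2$ when $y\le1$, and to $\Lambda\ge2y$ when $y\ge1$, we find

$$\psi(y)-E\psi(y/\Lambda)\ge c\min(y^4,y^{-p-1}).$$

The weight that defines $D$ is at most $C\min(y^4,y^{-2p-2})$. Both this weight and its expectation at $y/\Lambda$ are at most $C\min(y^4,y^{-p-1})$. Hence, for every bandwidth vector $\ell$,

$$D(\ell)+E\,D(\ell/\Lambda)\le C\{Q_0(\ell)-E\,Q_0(\ell/\Lambda)\}.$$

Now bound $M^*_{n/2}$ by the expected value of $M_{n/2}$ at bandwidths $\ell/\Lambda$ and $\lambda=0$. Applying (2.3) with a small $\epsilon$ gives

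$$M_{n/2}^*\le Q_0(\ell)-cD(\ell)+C|\ell|^4+Cv(\ell)/n.$$

Therefore

$$Q(z)-Q_0(\ell)+cD(\ell)\le e(z)+C|\ell|^4+Cv(\ell)/n.\tag{2.4}$$

We use (2.4) with three choices of $\ell$. The choice $\ell=h$, together with (2.3), yields

$$D(h)\le C\{e(z)+|z|^2+v(h)/n\}.\tag{2.5}$$

Next take $\ell=h/L$, and split the Fourier integral for $Q(z)-Q_0(h/L)$ at $|ht|=L_0\ge1$. By (2.2), the inner region contributes at least $c|z|^2-C_{L_0}L^{-4}D(h)$. In the outer region the integrand is at least $-2\psi(|ht|)^{1/2}|\tilde F||\tilde R_z|$. That region thus contributes at least

$$-2L_0^{-1}D(h)^{1/2}\|R_z\|_{p+2,h}\ge-CL_0^{-1}\{D(h)+|z|^2\}.$$

Insert these bounds and (2.5) into (2.4). Choosing first $L_0$ and then $L$ large gives $|z|^2\le C\{e(z)+v(h)/n\}$. By (2.5),

$$D(h)+|z|^2\le C\{e(z)+v(h)/n\}.\tag{2.6}$$

Finally take $\ell=h\wedge h'$, so that $v(\ell)\ge v(h)$. For $0\le a\le b\le1$ we have $(b-a)^2\le(1-a)^2-(1-b)^2$. Together with (2.3), (2.4), and (2.6), this gives

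$$\|(K_h-K_\ell)F\|^2\le Q_0(h)-Q_0(\ell)\le C\{e(z)+v(\ell)/n\}.$$

The same bounds hold for $z'$, and the triangle inequality completes the proof. ∎

**LEMMA 2.3.** *Assume A1–A4 and let $\rho=n^{-\alpha\delta/3}$. Outside an event of probability $O(n^{-k})$ for every $k$, all $z,z'\in\mathcal H_n$ with $e(z')=0$ satisfy*

$$|CV(z)-CV(z')-M_n(z)+M_n(z')|\le\rho\Big\{e(z)+\frac{v(h)+v(h')}n\Big\}.\tag{2.7}$$

**Proof.** We use two standard inequalities for $k\ge2$ (Hall and Heyde, 1980, Ch. 2). Rosenthal's inequality states that independent centered variables $\xi_i$ satisfy

$$\Big\|\sum\xi_i\Big\|_{L^k}\le C_k\Big\{\Big(\sum E\xi_i^2\Big)^{1/2}+\Big(\sum E|\xi_i|^k\Big)^{1/k}\Big\}.$$

Burkholder's inequality, applied to the Doob martingale of a statistic $S$, gives

$$\|S-ES\|_{L^k}\le C_k\sqrt n\,\max_j\|S-S^{(j)}\|_{L^k}.\tag{2.8}$$

Here $S^{(j)}$ is computed with $W_j=(X_j,Y_j)$ replaced by an independent copy $W_j'$.

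Write $S\prec b$ if, for all $\epsilon>0$ and $k$, the bound $|S|\le n^\epsilon b$ holds for all parameters in $\mathcal H_n$ simultaneously, with probability $1-O(n^{-k})$. In each case below it is enough to prove moment bounds of all orders at fixed parameters. Markov's inequality then covers any grid of polynomial size. The bounds extend off the grid because $h_j\ge1/n$ on $\mathcal H_n$, so the Lipschitz constants are at most polynomial in $n$ and $\max_i|Y_i|$.

*Step 1: expansion.* For $w(x)>0$ put

$$\zeta(x,W)=\frac{\mathcal K(x,X)\{Y-g_z(x)\}}{f_z(x)},\qquad\zeta^\circ(x,W)=\frac{\mathcal K(x,X)}{f_z(x)}-1,$$

and set both to zero otherwise. They have mean zero and $k$th absolute moments $O(v^{k-1})$. Let $Z_i$ and $Z_i^\circ$ be the averages over $l\ne i$ of $\zeta(X_i,W_l)$ and $\zeta^\circ(X_i,W_l)$. Since $v\le n^{1-\delta}$, Rosenthal's inequality gives

$$\max_i(|Z_i|+|Z_i^\circ|)\prec(v/n)^{1/2}.$$

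The leave-one-out estimate equals $g_z(X_i)+Z_i/(1+Z_i^\circ)$. With $U_i=Y_i-g_z(X_i)$ and $w_i=w(X_i)$, it follows that, up to an error $\prec(v/n)^{3/2}$,

$$CV(z)=\frac1n\sum w_iU_i^2-\frac2n\sum w_iU_iZ_i+S,\qquad S=\frac1n\sum w_iZ_i(Z_i+2U_iZ_i^\circ).$$

*Step 2: the term $S$.* With $\zeta$ and $\zeta^\circ$ evaluated at $(X_1,W_2)$,

$$(n-1)ES=E(w_1\zeta^2)+2E(w_1U_1\zeta\zeta^\circ).$$

The second term is $O(vQ^{1/2})$, because $E(U_1|X_1)=(g-g_z)(X_1)$. The first is

$$\iint\frac{w(x)f(x)}{f_z(x)^2}\,\mathcal K(x,y)^2f(y)\big[\sigma^2(y)+\{g(y)-g_z(x)\}^2\big]dy\,dx=v\{c_0+O(|z|^\alpha)\}.$$

For the part containing $\sigma^2$, we integrated first in $x$ and used the smoothness of $w/f$. For the other part we used A3. Thus $ES=(v/n)\{c_0+O(n^{-\alpha\delta/2})\}$.

Replacing $W_j$ changes the $j$th summand of $S$ by $O(v/n^2)$ in $L^k$. For $i\ne j$, it changes $Z_i$ and $Z_i^\circ$ by at most

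$$Cn^{-1}(1+|Y_j|+|Y_j'|)\{\mathcal K(X_i,X_j)+\mathcal K(X_i,X_j')\}.$$

The average over $i\ne j$ of the expression in braces has bounded moments of every order. Hölder's inequality therefore gives $\|S-S^{(j)}\|_{L^k}\le Cn^{\epsilon-1}(v/n)^{1/2}$ for every $\epsilon>0$. By (2.8), $S-ES\prec v^{1/2}/n$.

*Step 3: the cross term.* The average $n^{-1}\sum w_iU_iZ_i$ is a U-statistic with kernel $w_1U_1\zeta(X_1,W_2)$. The conditional mean of this kernel given $W_1$ is zero. Its conditional mean given $W_2=W$ is

$$H_z(W)=-\int\omega_z(x)\beta_z(x)\mathcal K(x,X)\{Y-g_z(x)\}\,dx.$$

Subtracting $n^{-1}\sum H_z(W_i)$ leaves a degenerate U-statistic. Replacing $W_j$ changes it by $O(n^{-2})$ times four sums of conditionally independent centered variables. Each sum is $O\{(nv)^{1/2}\}$ in $L^k$, by Rosenthal's inequality. By (2.8), the degenerate part is $\prec v^{1/2}/n$.

The functions $\omega_z$ and $\omega_zg_z$ have bounded scaled derivatives. Multiplication by them is thus bounded for $\|\cdot\|_{p+1,h}$, and by duality for $\|\cdot\|_{-p-1,h}$. Also $\|K_h\phi\|\le C\|\phi\|_{-p-1,h}$. Hence, by (2.1),

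$$EH_z^2\le C\|\beta_z\|_{-p-1,h}^2\le C\{D(h)+|z|^2\}.\tag{2.9}$$

*Step 4: the linear term.* Put $\xi_z(W_i)=w_i(U_i^2-u_i^2)-2H_z(W_i)-Q(z)$, which has mean zero. Since $n^{p\delta}\le v\le n^{1-\delta}$, Steps 1–3 give

$$CV(z)-\frac1n\sum w_iu_i^2-M_n(z)-\frac1n\sum\xi_z(W_i)\prec n^{-\alpha\delta/2}\,\frac vn.\tag{2.10}$$

We have $|\xi_z|\le C(1+|Y|)$. By (2.1) and (2.9),

$$E(\xi_z-\xi_{z'})^2\le C\{\|\beta_z-\beta_{z'}\|^2+EH_z^2+EH_{z'}^2\}\le Cd(z,z').$$

Rosenthal's inequality now yields

$$\frac1n\sum(\xi_z-\xi_{z'})(W_i)\prec\{d(z,z')/n\}^{1/2}+1/n.\tag{2.11}$$

Write $v'=v(h')$. On $\mathcal H_n$,

$$v(h\wedge h')=vv'\prod_j\max(h_j,h_j')\le n^{-p\delta}vv'.$$

Also $\{e(z)/n\}^{1/2}\le v^{-1/2}\{e(z)+v/n\}$. When $e(z')=0$, Lemma 2.2 therefore bounds the right side of (2.11) by $Cn^{-p\delta/2}\{e(z)+(v+v')/n\}$. Together with (2.10), this proves (2.7). ∎

From now on we work on the event of Lemma 2.3. Let $\Pi$ and $\Pi'$ be functions on $\mathcal H_n$ with $|\Pi'|\le c_0v/n$. Suppose that $z$ minimizes $CV+\Pi$ and that $z'$ minimizes $M_n+\Pi'$. Because $Q\le M_n+\Pi'\le M_{n/2}$, we have $e(z')=0$ and

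$$e(z)\le(M_n+\Pi')(z)-(M_n+\Pi')(z').$$

Insert (2.7) into the inequality $(CV+\Pi)(z)\le(CV+\Pi)(z')$. The last display absorbs the term $\rho e(z)$, leaving

$$(\Pi-\Pi')(z)-(\Pi-\Pi')(z')\le\rho(v+v')/n.\tag{2.12}$$

We may also apply (2.7) with $z'=z_n$, using $e\le M_n$ and $v/n\le M_n/c_0$. This shows that

$$M_n(z)=\{1+o(1)\}M_n^*\quad\text{whenever }\Pi=o(v/n)\text{ uniformly on }\mathcal H_n.\tag{2.13}$$

**Proof of Theorem 1.1.** Let $v_r$ and $\hat v$ be the values of $v$ at $z_r$ and $\hat z$. Adding the optimality inequalities for two values of $r$ shows that $v_r$ is nondecreasing in $r$. Also $1\le v_r\le Cr$.

Put $\eta=\rho^{2/3}$. Apply (2.12) with $\Pi=0$ and $\Pi'=c_0v(1/r-1/n)$, for $r=n(1\pm\eta)$. The result is

$$c_0(1/n-1/r)(\hat v-v_r)\le\rho(\hat v+v_r)/n.$$

Consequently,

$$(1-C\rho^{1/3})\,v_{n(1-\eta)}\le\hat v\le(1+C\rho^{1/3})\,v_{n(1+\eta)}.\tag{2.14}$$

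Let $\mathcal N$ be the set of $n$ for which $v_{n(1+\eta)}>(1+\rho^{1/3})v_{n(1-\eta)}$. For $n\notin\mathcal N$, (2.14) gives $\hat v/v_n=1+O(\rho^{1/3})$, and $\rho^{1/3}=o(n^{-c_*})$.

It remains to count $\mathcal N\cap[N,2N)$. On this range $\rho$ varies by a bounded factor. Divide the range of $\log v_r$, for $N/2\le r\le4N$, into $O(\rho^{-1/3}\log N)$ intervals of length $c\rho^{1/3}$, with $c$ small. By monotonicity, there are at most that many values of $r$ at which $\log v_r$ passes from one interval to another. Each $n\in\mathcal N\cap[N,2N)$ is within $C\eta N$ of such a value. The count is therefore $O(N\rho^{1/3}\log N)=O(N^{1-c_*})$. Summing over dyadic ranges completes the proof. ∎

The next two proofs use a common design. Let $X_i$ be uniform on $[-7,7]^p$, and let $u_i$ be standard normal and independent of $X_i$. Take $w(x)=\prod_j\chi(x_j)^2$, where $\chi\ge0$ is smooth, is supported in $[-2\pi,2\pi]$, and satisfies $\sum_{k\in\mathbb Z}\chi(x+2\pi k)^2=1$.

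Suppose that $g(x)=\sum_ta_t\cos(t'x)$, where the $t$ are distinct nonzero vectors of nonnegative integers and $\sum|a_t|<\infty$. These cosines are orthogonal with respect to $w$. Hence, with $c_1=(\pi/7)^p/2$,

$$Q(z)=c_1\sum_ta_t^2\,\psi(|ht|)+O(e^{-c/|h|^2}).\tag{2.15}$$

If $\sum z_jB_j=0$, testing against $w^{1/2}\cos(t'x)$ gives $a_t\sum_jz_jt_j^2=0$ for every $t$. Thus A4 holds as soon as every coordinate appears in some term.

Each $g$ below is a finite sum of lacunary series with $|a_t|\le C|t|^{-\gamma}$. It therefore belongs to $C^\gamma$ and satisfies A3 with $\alpha=1$.

**Proof of Theorem 1.2.** Let $T_k=2^{k!}$ and

$$g(x)=\sum_{j=1}^p\cos x_j+\sum_{k\ge1}T_k^{-\gamma}(\cos T_kx_1+\cos T_kx_2).$$

Since $\gamma<2$, we can choose $r_1$ and $r_2$ with

$$1+(p+3)\gamma/2<r_1<r_2<2+(p+2)\gamma/2.$$

The union of the intervals $[T_k^{r_1},T_k^{r_2}]$ has upper density one. Let $n$ lie in the $k$th interval and write $T=T_k$.

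For a small $\epsilon'>0$, consider the bandwidths

$$h_1=T^{-1-\epsilon'},\qquad h_2=\cdots=h_p=T^{-\gamma/2-\epsilon'}.\tag{2.16}$$

The term $\cos Tx_2$ contributes at most $c_1T^{-2\gamma}$ to (2.15). All other terms together contribute $o(T^{-2\gamma})$, because $T_{k-1}=T^{o(1)}$ and $T_{k+1}/T\to\infty$. So does the variance term, by the choice of $r_1$. By (2.13), $M_n(\hat z)\le\frac32c_1T^{-2\gamma}$ with probability tending to one.

On that event, (1.2) and (2.15) imply

$$\min(\hat h_1,\hat h_2)\le C/T,\qquad\max_j\hat h_j\le CT^{-\gamma/2},\qquad\hat v\le CnT^{-2\gamma}.$$

It follows that, for a suitable $\epsilon>0$,

$$\frac{\max(\hat h_1,\hat h_2)}{\min(\hat h_1,\hat h_2)}=\frac1{\hat v\,\min(\hat h_1,\hat h_2)^2\prod_{j\ge3}\hat h_j}\ge\frac{cT^{2+(p+2)\gamma/2}}n>n^\epsilon .$$

The model is invariant under the interchange of $x_1$ and $x_2$, so the two orderings are equally likely. ∎

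**Proof of Corollary 1.1.** Sufficiency follows from Theorem 1.1. For necessity, suppose after relabeling that $a_1\ne a_2$, and use the model of Theorem 1.2. Interchanging $\hat h_1$ and $\hat h_2$ preserves the law of the monomial and multiplies its value by $(\hat h_2/\hat h_1)^{a_1-a_2}$. If the monomial were asymptotically nonrandom along a set of density one, this factor would tend to one in probability along that set. But such a set meets the set in Theorem 1.2 infinitely often, which is a contradiction. ∎

**Remark 2.1.** The three bounds on $\hat z$ in the proof of Theorem 1.2 also hold for $z_n$. They force $T\max(h_{n1},h_{n2})\to\infty$, so that $M_n^*\sim c_1T^{-2\gamma}$. Hence (2.16) has asymptotically minimal risk for every small $\epsilon'$, although the products of these bandwidths differ by powers of $n$. Asymptotic optimality alone therefore cannot give Theorem 1.1.

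**Proof of Theorem 1.3.** We first build a function of two regressors that favors unequal bandwidths over a range of prices for variance. We then add rescaled copies so that every price is covered.

*Step 1: a limiting problem.* Put $\phi(y)=2\kappa y^4+\psi(y)$. Choose $\kappa>0$ so small that $s\mapsto\phi(e^s)$ is not convex. This is possible because $\psi(e^s)$ is bounded and nonconstant.

For some $\nu_0>0$, the function $\phi(y)-\nu_0\log y$ has two distinct global minimizers $y_1$ and $y_2$. Otherwise its minimizer would depend continuously on $\nu_0$ and range over all of $(0,\infty)$. Then $\phi(e^s)$ would have a supporting line at every point and would be convex.

For $h\in(0,\infty)^2$ define

$$b_\infty(h)=\kappa|h|^4+\psi(h_1)+\psi(h_2)=\phi(h_1)+\phi(h_2)-\kappa(h_1^2-h_2^2)^2 .$$

At $h^*=(y_1,y_2)$, the function $b_\infty(h)-\nu_0\log(h_1h_2)$ is strictly below its minimum over the diagonal $h_1=h_2$.

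*Step 2: a self-similar version.* For an integer $T\ge2$, let $\tau=T^4$ and

$$b(h)=\sum_{k\in\mathbb Z}\tau^{-2\gamma k}\big\{\psi(\tau^kh_1)+\psi(\tau^kh_2)+4\kappa\tau\,\psi(\tau^k|h|/T)\big\}.$$

As $T\to\infty$, the term $k=0$ tends to $b_\infty$ locally uniformly. The other terms sum to $O(\tau^{1-2\gamma}+\tau^{2\gamma-4}|h|^4)$. For $y\ge1$ we also have, uniformly in $T$,

$$b(y,y)\ge c\max\{\min(y^4,\tau),(y/\tau)^{2\gamma}\}\ge cy^{1/2}.$$

So the minimizers of $b(y,y)-2\nu_0\log y$ stay in a compact subset of $(0,\infty)$, and the strict inequality of Step 1 holds for $b$ when $T$ is large. Fix such a $T$.

The diagonal minimum is finite and concave in the multiplier, hence continuous. There are therefore a compact interval $I\subset(0,\infty)$ with $\nu_0$ in its interior and a number $\epsilon_1>0$ such that

$$b(h^*)-b(y,y)\le-\nu\log\frac{y^2}{y_1y_2}-\epsilon_1\qquad(y>0,\ \nu\in I).\tag{2.17}$$

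Note that $b(h/\tau)=\tau^{-2\gamma}b(h)$. Both $b(h)$ and $\dot b(h)=\frac d{ds}b(e^sh)|_{s=0}$ are continuous and positive on $[0,\infty)^2\setminus\{0\}$. By scaling, both are of exact order $|h|^{2\gamma}$. In the same way, the second derivative in $s$ is $O(|h|^{2\gamma})$.

*Step 3: the model.* Let $p=2m$ and $\pi_l=\tau^{2\gamma l/m}$. Take $g(x)=\sum_{l=1}^m\pi_l^{1/2}g_0(x_{2l-1},x_{2l})$, where

$$g_0(x_1,x_2)=\sum_{k\ge1}\tau^{-\gamma k}\big[\cos\tau^kx_1+\cos\tau^kx_2+2(\kappa\tau)^{1/2}\cos\{\tau^k(x_1+x_2)/T\}\big].$$

Write $h^{(l)}=(h_{2l-1},h_{2l})$ and

$$\Gamma_r(h)=\sum_{l=1}^m\pi_l\,b(h^{(l)})+v(h)/r.$$

The terms of $b$ with $k\le0$ sum to $O(|h|^4)=o(|h|^{2\gamma})$. By (2.15), with $r=c_1n/c_0$,

$$M_n=c_1\Gamma_r\{1+o(1)\}\quad\text{as }|h|\to0,\text{ uniformly in }n.\tag{2.18}$$

The function $\Gamma_r$ has compact sublevel sets in $(0,\infty)^p$, and

$$\Gamma_{r\tau^{p+2\gamma}}(h/\tau)=\tau^{-2\gamma}\Gamma_r(h).\tag{2.19}$$

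*Step 4: every minimizer has many unequal pairs.* The constants in this step depend on neither $m$ nor $r$. Let $h$ minimize $\Gamma_r$, and put $\nu=v(h)/r$. The first-order conditions give $\pi_l\dot b(h^{(l)})=2\nu$. Hence every $|h^{(l)}|^{2\gamma}$ is of exact order $\nu$.

The numbers $\log\pi_l$ are equally spaced modulo $2\gamma\log\tau$. For large $m$, at least $cm$ indices $l$ therefore satisfy $\tau^{2\gamma k}\nu/\pi_l\in I$ for some integer $k$.

Suppose that such an index has $h^{(l)}=(y,y)$. Replace this pair by $\tau^{-k}h^*$. This adds

$$\Delta=\log\{\tau^{2k}y^2/(y_1y_2)\}$$

to $\log v$, and $|\Delta|\le C$. By (2.17) and scaling, the change in $\pi_lb(h^{(l)})$ is at most $-\nu\Delta-c\nu$.

Now multiply each of the other $2m-2$ bandwidths by $e^{\Delta/(2m-2)}$, which restores $v$. By Taylor's theorem and the first-order conditions, the other bias terms change by

$$(m-1)\Big\{\frac{2\nu\Delta}{2m-2}+O(\nu/m^2)\Big\}=\nu\Delta+O(\nu/m).$$

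The total change in $\Gamma_r$ is at most $-c\nu+O(\nu/m)$. This is negative for large $m$, contradicting minimality. Thus, for every $r$, every minimizer has at least $cm$ unequal pairs.

*Step 5: conclusion.* Fix such an $m$. By (2.19) and compactness over $r\in[1,\tau^{p+2\gamma}]$, there is $\epsilon>0$ with the following property. For any $r$, if $\Gamma_r(h)\le(1+\epsilon)\min\Gamma_r$, then $|\log(h_{2l-1}/h_{2l})|\ge4\epsilon$ for at least $cm$ indices $l$. By (2.13) and (2.18), $\hat h$ satisfies this conclusion with probability tending to one.

Consider the open box of half-width $\epsilon$, in logarithmic coordinates, around any nonrandom $h$. If the box contains a point satisfying that conclusion, then its center has at least $cm$ pairs whose absolute log ratio exceeds $2\epsilon$. Interchanges within these pairs produce at least $2^{cm}$ disjoint boxes. The model is invariant under the interchanges, so the boxes are equally likely. Every box therefore has probability at most $2^{-cm}+o(1)$, uniformly in its center. ∎

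**Proof of Theorem 1.4.** On $\mathcal H_n$ we have $1\le s_j\le\log n$. Hence $\Pi_\theta=O\{v/(n\log n)\}$, and the second assertion follows from (2.13).

Put $\Phi_j=vs_j$ and $\eta=\rho^{2/3}$. Let $\theta^\pm$ be $\theta$ with its $j$th component changed by $\pm\eta$. Apply (2.12) with $\Pi=\Pi_\theta$ and $\Pi'=\Pi_{\theta^\pm}$. Since $v\le\Phi_j$, we obtain

$$(1-C\rho^{1/3})\,\Phi_j(z_n^{\theta^+})\le\Phi_j(\hat z^\theta)\le(1+C\rho^{1/3})\,\Phi_j(z_n^{\theta^-}).$$

With the other components of $\theta$ fixed, $\Phi_j(z_n^\theta)$ is nonincreasing in $\theta_j$ and lies in $[1,n\log n]$. The counting argument used for Theorem 1.1 shows that

$$\Phi_j(z_n^{\theta^-})\le(1+\rho^{1/3})\Phi_j(z_n^{\theta^+})$$

outside a set of $\theta_j$ of length $O(\rho^{1/3}\log n)$. Thus, with probability $1-O(\rho^{1/3}\log^3n)$,

$$\Phi_j(\hat z^\theta)/\Phi_j(z_n^\theta)=1+O(\rho^{1/3})\quad\text{for all }j.$$

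Because $\sum_{j\le p}\Phi_j=v\log v$, the values of $v$ at the two points also have ratio $1+O(\rho^{1/3})$. Hence $|s_j(\hat z^\theta)-s_j(z_n^\theta)|\le C\rho^{1/3}\log n$ for all $j$. Finally, $\rho^{1/3}\log^3n=o(n^{-c_*})$. ∎

**Remark 2.2.** The bounds (2.14) hold at every large $n$. The set $\mathcal N$ consists only of the sample sizes near which the nonrandom product itself changes abruptly. We have not determined how small this set can be made, or the smallest dimension in which the conclusion of Theorem 1.3 can hold.
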